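# Lift and project relaxations for covering polytopes: the Lasserre index of edge covering is $\Theta(n^{3/2})$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the Lasserre index of the edge covering polytope of the complete graph on $n$ nodes is $\Theta(n^{3/2})$, while for the matching polytope it is known to be $\Theta(n)$. Over simple graphs with non-negative weights, the worst integrality gap for edge covering at level $r$ is $1+\Theta(r^{-2/3})$ for the Lasserre procedure. It is $1+\Theta(r^{-1/2})$ for the Sherali–Adams procedure and for the Lovász–Schrijver procedures $N$ and $N_+$. We also show that in every set covering problem with $m$ variables, every valid inequality of pitch at most $\kappa$ has Lasserre rank $O(\sqrt{m\kappa})$. For large $m$, this order is best possible throughout the range $2\le\kappa\le m$.

*Keywords:* Covering; Matching; Lift and project; Sums of squares; Integrality gap

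## 1. Introduction

A lift and project procedure associates with a polytope $\mathscr K\subset[0,1]^m$ a decreasing sequence of relaxations that ends at the convex hull of its 0–1 points. The number of levels needed to reach that hull is the *index* of $\mathscr K$. The best known procedures are the disjunctive procedure [4], the operators $N$ and $N_+$ of Lovász and Schrijver [16], and the hierarchies SA of Sherali and Adams [22] and Las of Lasserre [12].

For the matching polytope of $K_n$ with $n=2s+1$, the $N_+$-index is $s$ [23] and the SA-index is $2s-1$ [18]. The Lasserre index is also linear in $n$, by the lower bound of Grigoriev [9].

Aguilera, Bianchi and Nasini [1] asked how the differences between procedures affect convergence, and compared matching with the covering of nodes by edges. Both polytopes are described by odd set inequalities. Yet they found that the $N_+$-index for covering is greater than $s$, and their only upper bound was the disjunctive index $s^2$. They also observed that the general rank bound of Goemans and Tunçel [8], which is exact for matching, is of no help for covering. Related polytopes of hypergraphs are studied in [3].

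We show that covering is harder than matching by a power of $n$, even for the Lasserre procedure, and we determine the exponents. They appear in Table 1. The covering results for $N_+$ hold for $N$ too.

**Table 1.** Indices on $K_n$ with $n$ odd, and worst gaps over weighted simple graphs. The first row was known.

| | Las | $N_+$ | SA |
|---|---|---|---|
| Matching, index | $\Theta(n)$ | $(n-1)/2$ | $n-2$ |
| Covering, index | $\Theta(n^{3/2})$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| Covering, gap at level $r$ | $1+\Theta(r^{-2/3})$ | $1+\Theta(r^{-1/2})$ | $1+\Theta(r^{-1/2})$ |

For large odd $n$, the linear relaxation has value $n/2$ and a minimum cover has $(n+1)/2$ edges. We prove that the value is still below $n/2+2^{-n}$ after $cn^{3/2}$ Lasserre levels, or $cn^2$ levels of the other procedures, for a constant $c>0$. As far as we know, the Lasserre index had only been placed between $\Omega(n)$ and $O(n^2)$. Bounds on the size of extended formulations, such as [20], cannot give a superlinear index, because the polytope has only $2^{O(n)}$ facets.

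Our two main tools apply to arbitrary set covering problems. Theorem 3 is a covering counterpart of the Goemans–Tunçel bound. Theorem 5 turns a Lasserre solution of level $k$ that is suitably spread, with parameter $p$, into one of level $\Omega(k/\sqrt p)$.

These tools also determine the worst Lasserre rank of an inequality of given pitch. Bienstock and Zuckerberg [6] introduced the pitch and conjectured that a particular inequality of pitch 2 has linear rank (see also [17]). For that inequality, Kurpisz [10] proved the lower bound $\Omega(\sqrt m)$, and Kurpisz, Potechin and Wirth [11] proved the upper bound $O(\sqrt m\log m)$. We obtain $O(\sqrt{m\kappa})$ for every set covering problem and every pitch $\kappa$, with a matching lower bound for $\kappa\ge2$.

Sections 2 and 3 describe the polytopes and the operators. Sections 4 and 5 contain the general upper and lower bounds. We apply them to the indices of edge covering in Section 6, to its integrality gaps in Section 7, and to the pitch in Section 8.

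## 2. The set covering and edge covering polytopes

Let $E$ be a set of $m$ elements. We identify subsets of $E$ with their characteristic vectors, and write $x(F)=\sum_{e\in F}x_e$ and $|x|=x(E)$.

A *set covering problem* is given by a nonempty family $\mathscr R$ of nonempty subsets of $E$, called *rows*. Its initial relaxation is
$$\mathscr K=\{x\in[0,1]^E:\ x(R)\ge1\text{ for all }R\in\mathscr R\}.$$
The set of its 0–1 points, the *covers*, is denoted by $\mathscr K^0$. Every superset of a cover is a cover. For $I\subset E$ we set
$$\mathscr K(I)=\{x\in\mathscr K:\ x_e=1\text{ for all }e\in I\}.$$

All graphs $G=(V,E)$ are simple and have no isolated nodes. For $U\subset V$, let $E(U)$ be the set of edges with both ends in $U$, and $\delta(U)$ the set of edges with exactly one end in $U$.

The *edge covering problem* has the rows $\delta(v)$, $v\in V$. In this case $\operatorname{conv}(\mathscr K^0)$ consists of the points of $\mathscr K$ that satisfy the *$U$-inequalities*
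$$x(E(U)\cup\delta(U))\ge\frac{|U|+1}{2}\tag{1}$$
for all odd sets $U$ with $|U|\ge3$ [5].

## 3. The operators, description and properties

Every function on $\{0,1\}^E$ is given by a unique multilinear polynomial, and its degree is the degree of that polynomial. Identities in the variables $x_e$ are understood on $\{0,1\}^E$. We write
$$X_I=\prod_{e\in I}x_e,\qquad \bar X_J=\prod_{e\in J}(1-x_e).$$
A linear functional $L$ on these functions with $L(1)=1$ *projects* to the point $(L(x_e))_{e\in E}$.

The set $\mathrm{Las}^d(\mathscr K)$ consists of the projections of the functionals that satisfy $L(q^2)\ge0$ whenever $\deg q\le d+1$, and $L(q^2(x(R)-1))\ge0$ whenever $\deg q\le d$ and $R\in\mathscr R$.

For $\mathrm{SA}^r(\mathscr K)$ the requirement is $L(X_I\bar X_Jh)\ge0$ whenever $|I|+|J|\le r$ and $h$ is one of $x_e$, $1-x_e$ or $x(R)-1$.

For the Lovász–Schrijver operators, a convex subset of $[0,1]^E$ is identified with its homogenized cone, which has an extra coordinate $x_0$. Then $N(\mathscr K)$ is the set of vectors $Y\mathbf e_0$, where $Y$ is symmetric, $\operatorname{diag}(Y)=Y\mathbf e_0$, and $Y\mathbf e_e,\ Y(\mathbf e_0-\mathbf e_e)\in\mathscr K$ for all $e\in E$. Requiring $Y$ to be positive semidefinite as well gives $N_+(\mathscr K)$. The iterates are $N^r$ and $N_+^r$. Both $N_+^r(\mathscr K)$ and $\mathrm{SA}^r(\mathscr K)$ are contained in $N^r(\mathscr K)$ [13,16].

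For any of these procedures $T$, the *$T$-rank* of an inequality valid for $\mathscr K^0$ is the least $r$ for which it is valid for $T^r(\mathscr K)$.

A family with two parameters lets us treat all the procedures together. Let $\Sigma_{r,d}$ be the cone of finite sums of functions
$$X_I\bar X_J\,q^2g,\qquad |I|+|J|\le r,\quad \deg q\le d,\quad g\in\{1\}\cup\{x(R)-1:R\in\mathscr R\}.\tag{2}$$
Let $Q_{r,d}(\mathscr K)$ be the set of projections of the functionals with $L(1)=1$ that are non-negative on $\Sigma_{r,d}$.

**Lemma 1.** *For all $r,d\ge0$,*
$$Q_{0,d+1}(\mathscr K)\subset \mathrm{Las}^d(\mathscr K)\subset Q_{0,d}(\mathscr K),\qquad Q_{r,1}(\mathscr K)\subset \mathrm{SA}^r(\mathscr K)\cap N_+^r(\mathscr K).$$

**Proof.** The functions $x_e$ and $1-x_e$ equal their own squares, so only the inclusion for $N_+$ needs an argument. We show by induction on $r$ that if $L\ge0$ on $\Sigma_{r,1}$, then $(L(1),(L(x_e))_e)$ lies in the cone $N_+^r(\mathscr K)$. The case $r=0$ is immediate.

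For $r\ge1$, put $x_0=1$ and $Y_{ij}=L(x_ix_j)$. This matrix is positive semidefinite, and $\operatorname{diag}(Y)=Y\mathbf e_0$. The vectors $Y\mathbf e_e$ and $Y(\mathbf e_0-\mathbf e_e)$ come from the functionals $f\mapsto L(x_ef)$ and $f\mapsto L((1-x_e)f)$, and both are non-negative on $\Sigma_{r-1,1}$. □

**Lemma 2.** *If an affine function $h$ is non-negative on $\mathscr K(I)$, then $X_Iq^2h\in\Sigma_{0,\,|I|+\deg q+1}$ for every polynomial $q$.*

**Proof.** The face $\mathscr K(I)$ contains the all-ones vector, so it is nonempty. By Farkas' lemma, $h$ is a non-negative combination of the functions $1$, $x_e$, $1-x_e$ and $x(R)-1$, plus a linear combination of the functions $1-x_e$ with $e\in I$. Multiplication by $X_I$ removes the latter terms. It remains to note that $X_I$, $x_e$ and $1-x_e$ equal their own squares. □

## 4. An upper bound for the Lasserre rank

Goemans and Tunçel [8] bound the $N_+$-rank of a packing inequality by testing it on the faces $\mathscr K(I)$. The following test uses the same faces and applies to covering inequalities.

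**Theorem 3.** *Let $f$ be an affine function, $S\subset E$ a nonempty set, $k\ge1$ an integer and $b>0$. Suppose that*

1. *$f+b\,x(S\setminus I)\ge0$ on $\mathscr K(I)$ for every $I\subset S$ with $|I|<k$, and*
2. *$f\ge b$ on $\mathscr K(I)$ for every $I\subset S$ with $|I|=k$.*

*Then $f\ge0$ has Lasserre rank at most $24\sqrt{k(|S|+k)}$.*

We first construct a univariate polynomial. It is adapted from the technique of Buhrman, Cleve, de Wolf and Zalka [7], who run an exact Grover search for each possible small number of solutions.

**Lemma 4.** *For integers $1\le k\le M$, let $\Gamma(y)=\prod_{i=1}^k(1+y/i)$. There is a real polynomial $\Psi$ of degree at most $21\sqrt{kM}$ such that*
$$\Psi(0)=1,\qquad \Psi(1)=\dots=\Psi(k)=0,\qquad \Psi(y)^2\le\Gamma(y)^{-3}\quad\text{for all real }y\in[0,M].$$

**Proof.** Fix $1\le i\le k$, and put $t=\lfloor2\sqrt{M/i}\rfloor$ and $\gamma=\sin\frac{\pi}{4t+2}$. Since $4t+2\ge6\sqrt{M/i}$, we have
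$$\gamma\sqrt{1+M/i}\le\pi\sqrt2/6<1.$$
For $y\in[0,M]$ we may therefore define $\theta\in(0,\pi/2)$ by $\sin\theta=\gamma\sqrt{1+y/i}$. Set
$$F_i(y)=\gamma\,\frac{\sin((2t+1)\theta)}{\sin\theta}.$$
This is a polynomial of degree $t$ in $\sin^2\theta$, and hence in $y$. It satisfies $F_i(0)=1$ and $F_i(y)^2\le(1+y/i)^{-1}$ on $[0,M]$.

Now let
$$\Psi(y)=\prod_{i=1}^k(1-y/i)F_i(y)^5.$$
Since $|1-y/i|\le1+y/i$, it has the three required properties. Its degree is at most $k+10\sum_{i\le k}\sqrt{M/i}\le21\sqrt{kM}$. □

**Proof of Theorem 3.** Let $M=|S|+k$, take $\Psi$ from Lemma 4, and let $D=\deg\Psi$. Define
$$A(w)=\sum_{i=0}^{k-1}\binom wi\Psi(w-i)^2,\qquad Z(w)=\sum_{i=0}^{k-1}\binom wi(w-i)\Psi(w-i)^2.$$
At $w=0,1,\dots,k-1$ we have $A(w)=1$ and $Z(w)=0$.

Let $w\in[k,M]$ be real, let $i<k$, and put $y=w-i\in[1,M]$. Then
$$\binom wi=\prod_{j=1}^i(1+y/j)\le\Gamma(y),\qquad 1+y\le\Gamma(y),\qquad k+1=\Gamma(1)\le\Gamma(y).$$
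Hence $\binom wi(1+y)\Psi(y)^2\le1/(k+1)$. Summing over $i$ shows that $A+Z\le1$ on $[k,M]$. Clearly $Z\ge0$ there. We can thus write
$$1-A(w)=\binom wkP_1(w),\qquad 1-A(w)-Z(w)=\binom wkP_2(w),$$
where $P_1$ and $P_2$ are polynomials of degree at most $2D$ that are non-negative on $[k,M]$.

Now substitute $w=x(S)$. The sum of $X_I$ over the $i$-element subsets $I$ of $S$ is $\binom wi$, and $X_I\,x(S\setminus I)=X_I(w-|I|)$. The identity
$$f=(Af+bZ)+(1-A)(f-b)+b(1-A-Z)$$
therefore becomes
$$f=\sum_{\substack{I\subset S\\|I|<k}}X_I\Psi(w-|I|)^2\big(f+b\,x(S\setminus I)\big)+\sum_{\substack{I\subset S\\|I|=k}}X_I\big(P_1(w)(f-b)+bP_2(w)\big).\tag{3}$$
By hypothesis 1 and Lemma 2, the first sum belongs to $\Sigma_{0,k+D}$.

For the second sum we use the Markov–Lukács theorem, as is done in [11]. It gives
$$P_j(w)=s_0(w)+(w-k)(M-w)s_1(w),$$
where $s_0$ and $s_1$ are sums of squares of polynomials of degrees at most $D$ and $D-1$, respectively. When $|I|=k$,
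$$X_I(w-k)(M-w)=X_I\Big(\sum_{e\in S\setminus I}x_e^2\Big)\Big(k+\sum_{e\in S}(1-x_e)^2\Big).$$
So $X_IP_j(w)$ is a sum of functions $X_Iq^2$ with $\deg q\le D+1$. By hypothesis 2 and Lemma 2, the second sum in (3) belongs to $\Sigma_{0,k+D+2}$.

Since $k+D+2\le24\sqrt{kM}$, Lemma 1 completes the proof. □

## 5. A lower bound for the operators

We now start from a solution of low level that is written as a signed combination of covers. Condition 3 below is a signed form of the *spread* condition used in work on sunflowers [2].

**Theorem 5.** *For every integer $B\ge1$ there is $c_B>0$ with the following property. Let $\mathscr K$ be the relaxation of a set covering problem with $m$ variables, let $k\ge1$ be an integer, and let $0<p\le1$. Suppose that $\nu:\mathscr K^0\to\mathbb R$ and $L_0(f)=\sum_C\nu(C)f(C)$ satisfy*

1. *$L_0(1)=1$ and $L_0\ge0$ on $\Sigma_{0,k}$,*
2. *$\nu(C)=0$ whenever $|C|>Bk$, and*
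3. *$\sum_{C\supset I}|\nu(C)|\le B^kp^{|I|}$ for all $I\subset E$.*

*If $d\ge1$, $r\ge0$ and $(d+k)(d+k+r)\le c_Bk^2/p$, then*
$$\inf\{|x|:\ x\in Q_{r,d}(\mathscr K)\}\le L_0(|x|)+mp\,B^{-k}.$$

We will approximate a certificate of high degree by one of degree $k$ and then apply $L_0$. This general plan is familiar from Lee, Raghavendra and Steurer [14]. Here the approximation comes from adding random elements to a cover. Their effect is then removed with Chebyshev's inequality, a standard tool of the polynomial method (see [10,15] for uses of that method on sums of squares).

### 5.1. An extrapolation inequality

**Lemma 6.** *Let $D\ge1$ and $r\ge0$ be integers, and let $0<a_0\le D/(8(D+r))$. Let $P$ be a polynomial of degree at most $D$ with values in a Euclidean space. If $(1-a)^r\|P(a)\|\le\varepsilon$ for all $a\in[a_0,1/2]$, then*
$$\|P(0)\|\le\varepsilon\exp\big(6\sqrt{a_0D(D+r)}\big).$$

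**Proof.** By taking inner products with unit vectors, we may assume that $P$ is real valued. Put
$$\beta=\frac{D}{2(D+r)},\qquad t_0=\frac{a_0}{\beta}\le\frac14,\qquad \tilde P(t)=(1-t)^DP\Big(\frac{\beta t}{1-t}\Big).$$
Then $\tilde P$ is a polynomial of degree at most $D$, and $\tilde P(0)=P(0)$.

For $t\in[t_0,1/2]$, the number $a=\beta t/(1-t)$ lies in $[a_0,1/2]$ and satisfies $a(D+r)/D\le t$. Bernoulli's inequality gives $(1-a)^{(D+r)/D}\ge1-t$, and so $(1-t)^D\le(1-a)^r$. Hence $|\tilde P|\le\varepsilon$ on $[t_0,1/2]$.

By the extremal property of the Chebyshev polynomials, $|\tilde P(0)|\le\varepsilon\cosh(D\theta)$, where $\theta\ge0$ is given by
$$\cosh\theta=\frac{1/2+t_0}{1/2-t_0}\le1+8t_0.$$
Since $\cosh\theta\ge1+\theta^2/2$, we obtain $D\theta\le4D\sqrt{t_0}=4\sqrt{2a_0D(D+r)}$. □

### 5.2. The "noise" lemma

Set $\Lambda=30\cdot2^BB^6$ and $c_B=1/(36\Lambda B^2)$.

**Lemma 7** ("Noise" Lemma)**.** *Under the hypotheses of Theorem 5, let $\sigma\in\Sigma_{r,d}$ satisfy $\sigma(C)\le|C|$ for every cover $C$. Then $L_0(\sigma)\ge-mp\,B^{-k}$.*

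**Proof.** Put $\ell=Bk$ and $D=d+\ell$. Write $\sigma$ as a sum of terms (2). The terms with $|I|>\ell$ are non-negative on covers and vanish on the support of $\nu$, so we may discard them. We then have
$$\sigma=\sum_ig_if_i^2,\qquad f_i=\bar X_{J_i}h_i,\qquad |J_i|\le r,\qquad \deg h_i\le D.$$

Let $\mathscr U_i$ be the set of covers on which $g_i\ge1$. It is closed under taking supersets, and $g_i$ vanishes on all other covers. Let $\varphi_i$ equal $f_i$ on $\mathscr U_i$ and $0$ elsewhere. The hypothesis on $\sigma$ gives
$$\sum_i\varphi_i(x)^2\le|x|\quad\text{for all }x\in\{0,1\}^E.\tag{4}$$

Let $H$ be the Euclidean space of tuples $u=(u_i)$, where $u_i$ is a function on $\mathscr U_i\cap\operatorname{supp}\nu$, with norm
$$\|u\|^2=\sum_i\sum_{C\in\mathscr U_i}|\nu(C)|\,u_i(C)^2.$$
Let $H_k$ be the subspace in which every $u_i$ is the restriction of a polynomial of degree at most $k$. Let $\Pi$ be the orthogonal projection onto $H_k^\perp$. It acts on each component separately.

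We regard $f=(f_i)$ as an element of $H$. By (4), and condition 3 for single elements,
$$\|f\|^2\le\sum_C|\nu(C)|\,|C|\le mp\,B^k.\tag{5}$$

*Adding noise.* For $p\le a<1$, let $W$ be a random set that contains each element of $E$ independently with probability $a$. Define $f^a\in H$ by
$$f_i^a(C)=\mathbb E\,f_i(C\cup W)=\mathbb E\,\varphi_i(C\cup W).$$
The second equality holds because $C\in\mathscr U_i$ implies $C\cup W\in\mathscr U_i$.

The functions $\chi_I=\prod_{e\in I}(x_e-a)/\sqrt{a(1-a)}$ form an orthonormal basis for the distribution of $W$. Write $\varphi_i=\sum_I\hat\varphi_i(I)\chi_I$. By (4) and Parseval's identity,
$$\sum_{i,I}\hat\varphi_i(I)^2\le am.$$
The expectation of $\chi_I(C\cup W)$ is $((1-a)/a)^{|I|/2}$ if $I\subset C$, and $0$ otherwise. Therefore
$$f_i^a(C)=\sum_{I\subset C}\hat\varphi_i(I)\Big(\frac{1-a}{a}\Big)^{|I|/2}.$$

The terms with $|I|\le k$ define an element of $H_k$. For $C$ in the support of $\nu$ there are at most $2^\ell$ other terms. The Cauchy–Schwarz inequality and condition 3 now give
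$$\|\Pi f^a\|^2\le2^\ell\sum_i\sum_{|I|>k}\hat\varphi_i(I)^2a^{-|I|}\sum_{C\supset I}|\nu(C)|\le2^\ell B^k\Big(\frac pa\Big)^{k+1}am=mp\Big(\frac{2^BBp}{a}\Big)^k.\tag{6}$$

*Removing the noise.* We have $f_i^a(C)=(1-a)^{|J_i|}P_i(a)(C)$, where
$$P_i(a)(C)=\bar X_{J_i}(C)\;\mathbb E\,h_i\big(C\cup(W\setminus J_i)\big).$$
This is a polynomial in $a$ of degree at most $D$, and its value at $a=0$ is $f_i(C)$. Let $P(a)=\Pi\big((P_i(a))_i\big)$. Since $\Pi$ acts on components separately and $|J_i|\le r$,
$$(1-a)^r\|P(a)\|\le\|\Pi f^a\|.$$

Take $a_0=\Lambda p$. As $k\le D\le B(d+k)$, the choice of $c_B$ gives $a_0D(D+r)\le k^2/36$. In particular $a_0\le D/(36(D+r))$. By (6) and Lemma 6,
$$\|\Pi f\|^2=\|P(0)\|^2\le mp\Big(\frac{\mathrm e^2\,2^BB}{\Lambda}\Big)^k.\tag{7}$$

*Applying $L_0$.* Let $u=f-\Pi f$, and represent each $u_i$ by a polynomial of degree at most $k$. Condition 1 gives $L_0(\sum_ig_iu_i^2)\ge0$.

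On the support of $\nu$ we have $0\le g_i\le\ell$, and $g_i=0$ outside $\mathscr U_i$. Also $\|u\|\le\|f\|$. Hence
$$L_0(\sigma)\ge-\ell\,\|f-u\|\,\|f+u\|\ge-2Bk\,\|f\|\,\|\Pi f\|.$$
Finally, we use (5), (7), $2Bk\le(2B)^k$ and $4\mathrm e^2<30$ to obtain
$$2Bk\,\|f\|\,\|\Pi f\|\le mp\,(2B)^k\Big(\frac{\mathrm e^2\,2^BB^2}{\Lambda}\Big)^{k/2}\le mp\,B^{-k}.\qquad\square$$

**Proof of Theorem 5.** Let $\tau$ be the infimum. Since $d\ge1$, we have $\mathscr K^0\subset Q_{r,d}(\mathscr K)\subset\mathscr K$, and so $1\le\tau\le m$.

Let $L$ be any functional that is non-negative on $\Sigma_{r,d}$. If $L(1)>0$, then $L(|x|-\tau)\ge0$ by the definition of $\tau$. If $L(1)=0$, then $0\le L(x_e)\le L(1)$ for every $e$, and so $L(|x|-\tau)=0$.

By the separation theorem, $|x|-\tau$ is therefore a limit of functions $\sigma_j\in\Sigma_{r,d}$. Since $\tau>0$, they satisfy $\sigma_j(x)\le|x|$ on $\{0,1\}^E$ for large $j$. Applying Lemma 7 and passing to the limit gives $L_0(|x|)-\tau\ge-mp\,B^{-k}$. □

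## 6. The indices on the edge covering problem

In this section and the next, $\mathscr K$ is the initial relaxation of an edge covering problem. The main result of this section is:

**Theorem 8.** *Let $G=K_n$, and let $U$ be an odd set of nodes with $|U|\ge3$ and $|U|\ne n-1$. The $U$-inequality has Lasserre rank $\Theta(|U|^{3/2})$, and its $N$-, $N_+$- and SA-ranks are $\Theta(|U|^2)$, with constants independent of $n$. The Lasserre index of $\mathscr K$ is $\Theta(n^{3/2})$, and the other three indices are $\Theta(n^2)$.*

### 6.1. The upper bound

**Lemma 9.** *In every graph, the $U$-inequality has Lasserre rank $O(|U|^{3/2})$.*

**Proof.** Let $|U|=2s+1$, $S=E(U)$ and $f=x(E(U)\cup\delta(U))-(s+1)$. Take $I\subset S$ and $x\in\mathscr K(I)$. Clearly $f\ge|I|-s-1$. Adding the constraints of the nodes of $U$ also gives
$$f\ge s-x(S)=s-|I|-x(S\setminus I).$$

If $S$ is empty, this shows that the rank is $0$. Otherwise, use the second bound when $|I|\le s$ and the first when $|I|\ge s+1$. Together they give the hypotheses of Theorem 3 with $b=1$ and $k=s+2$. Since $|S|\le s(2s+1)$, the lemma follows. □

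### 6.2. The lower bound

We need the following result on perfect matchings. A linear bound on the degree was first proved by Grigoriev [9]. The explicit form below is in [19, Theorem 1.2, Example 3.4 and Corollary 3.10].

**Theorem 10** (Grigoriev, Potechin)**.** *Let $G=K_n$ with $n$ odd. Define $L_*$ on the functions of degree at most $(n-1)/2$ by*
$$L_*(X_I)=\begin{cases}\prod_{j=1}^{|I|}(n-2j+1)^{-1}&\text{if $I$ is a matching},\\0&\text{otherwise.}\end{cases}$$
*Then $L_*(q^2)\ge0$ whenever $\deg q\le(n-1)/4$. Moreover, $L_*\big(f\cdot(x(\delta(v))-1)\big)=0$ for every node $v$ whenever $\deg f\le(n-3)/2$.*

We next write this functional, in low degrees, as a signed combination of covers.

**Lemma 11.** *Let $G=K_n$ with $n\ge23$ odd. There is a function $\nu$ that satisfies conditions 1–3 of Theorem 5 with $k=\lfloor n/20\rfloor$, $p=1/n$ and $B=27\cdot8^{40}$, and for which $L_0(|x|)=n/2$.*

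**Proof.** For odd $t$ with $1\le t\le n/3$, consider the covers whose components are $t$ paths of two edges and $(n-3t)/2$ single edges. Let $\mu_t$ be the uniform distribution on them, and let $\pi_I(t)$ be the probability that a cover drawn from $\mu_t$ contains $I$.

If some component of $I$ has more than two edges, then $\pi_I=0$. Otherwise, let $I$ consist of $\alpha$ single edges and $\beta$ paths of two edges. The number of copies of $I$ in $K_n$ is
$$n_I=\frac{n(n-1)\cdots(n-2\alpha-3\beta+1)}{2^{\alpha+\beta}\,\alpha!\,\beta!}.$$
By symmetry, $n_I\pi_I(t)$ is the number of copies of $I$ in one of these covers. Thus
$$\pi_I(t)=\frac1{n_I}\binom t\beta\sum_{j=0}^{\alpha}2^j\binom{t-\beta}{j}\binom{(n-3t)/2}{\alpha-j}.\tag{8}$$

The right side is a polynomial in $t$ of degree at most $|I|$. At $t=0$ it vanishes if $\beta>0$, and it equals $\binom{n/2}{\alpha}/n_I$ if $\beta=0$. For $|I|\le(n-1)/2$, its value at $0$ is therefore $L_*(X_I)$.

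Let $h=2k+1$. Then $3(2h+1)\le n$, so we may interpolate at $t=1,3,\dots,2h+1$. Put
$$\nu=\sum_{j=0}^h\lambda_j\mu_{2j+1},\qquad \lambda_j=\prod_{\substack{0\le i\le h\\ i\ne j}}\frac{2i+1}{2(i-j)}.$$
By Lagrange's formula, $L_0=L_*$ on all functions of degree at most $h$. Theorem 10 then gives condition 1 and $L_0(|x|)=n/2$. Condition 2 holds because these covers have at most $n\le40k$ edges.

For condition 3, observe first that
$$\sum_j|\lambda_j|\le\sum_j\binom hj\prod_{i=1}^h\frac{2i+1}{2i}\le3^h\le27^k.$$
The numerator of $n_I$ is at least $\mathrm e^{-n}n^{2\alpha+3\beta}$, and its denominator is at most $2^{n/2}n^{\alpha+\beta}$. A cover with at most $n$ edges contains at most $2^n$ copies of $I$. Since $|I|=\alpha+2\beta$, we get
$$\pi_I(t)\le2^n/n_I\le(2\sqrt2\,\mathrm e)^nn^{-|I|}\le8^nn^{-|I|}$$
at each interpolation point $t$. Hence $\sum_{C\supset I}|\nu(C)|\le27^k8^nn^{-|I|}\le B^kp^{|I|}$. □

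**Theorem 12.** *There is a constant $c>0$ with the following property. If $G=K_n$ with $n$ odd, $d\ge1$, $r\ge0$ and*
$$(d+n)(d+n+r)\le cn^3,\tag{9}$$
*then $Q_{r,d}(\mathscr K)$ contains a point $x$ with $x(E)<n/2+2^{-n}$.*

**Proof.** Take $B$ as in Lemma 11, and let $c=c_B/1600$. Condition (9) forces $n>1/c>23$. Since $n/40\le k\le n$, it also implies $(d+k)(d+k+r)\le c_Bk^2n$. So Theorem 5 applies, and its error term satisfies $mp\,B^{-k}\le n\,8^{-n}<2^{-n}$. □

**Proof of Theorem 8.** Let $u=|U|$. The upper bound for the Lasserre rank is Lemma 9. In every graph, the $N$-rank of the $U$-inequality is at most its disjunctive rank, which is at most $(u-1)^2/4$ [1, Lemma 2 and Corollary 6]. This also bounds its $N_+$- and SA-ranks.

For the lower bounds, apply Theorem 12 to the complete graph on $U$. For large $u$, condition (9) holds with $r=0$ and some $d=\Omega(u^{3/2})$. It also holds with $d=1$ and some $r=\Omega(u^2)$. In each case we obtain a functional whose projection violates $x(E(U))\ge(u+1)/2$.

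If $u\le n-2$, extend this functional to $K_n$ by substituting $x_e=0$ on $\delta(U)$ and $x_e=1$ on $E(V\setminus U)$. For $v\notin U$, the function $x(\delta(v))-1$ becomes the non-negative constant $n-u-2$. So the substitution maps $\Sigma_{r,d}$ into the corresponding cone on $U$. The extended functional thus projects to a point of $Q_{r,d}(\mathscr K)$ that violates (1), and Lemma 1 gives the lower bounds on the ranks.

The upper bounds on the indices follow from the description of $\operatorname{conv}(\mathscr K^0)$ in Section 2. For the lower bounds, take $u=n$ when $n$ is odd and $u=n-3$ when $n$ is even. □

## 7. The integrality gaps on the edge covering problem

For a procedure $T$, let $\operatorname{gap}_T(r)$ be the least $\lambda$ such that
$$\min\{w^{\mathrm T}x:\ x\in\mathscr K^0\}\le\lambda\inf\{w^{\mathrm T}x:\ x\in T^r(\mathscr K)\}$$
for all simple graphs without isolated nodes and all weights $w\ge0$.

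**Lemma 13.** *Suppose that $x\in\mathscr K$ satisfies the $U$-inequalities for all odd $U$ with $|U|<u$. Then the point $y$ given by $y_e=\min\{1,(1+1/u)x_e\}$ belongs to $\operatorname{conv}(\mathscr K^0)$.*

**Proof.** Let $z=(1+1/u)x$. Every set $W$ of nodes satisfies
$$z(E(W)\cup\delta(W))\ge\lceil|W|/2\rceil.$$
Indeed, the node constraints give $x(E(W)\cup\delta(W))\ge|W|/2$, which suffices if $|W|$ is even or $|W|\ge u$. The remaining cases are node constraints or hold by hypothesis.

Clearly $y\in\mathscr K$. Let $F=\{e:y_e=1\}$. Given an odd set $U$, let $W$ consist of the nodes of $U$ that meet no edge of $F$. At least $\lceil|U\setminus W|/2\rceil$ edges of $F$ meet $U$. The edges that meet $W$ lie outside $F$, and $y=z$ on them. Hence
$$y(E(U)\cup\delta(U))\ge\lceil|U\setminus W|/2\rceil+\lceil|W|/2\rceil\ge(|U|+1)/2.\qquad\square$$

**Theorem 14.** *As $r\to\infty$,*
$$\operatorname{gap}_{\mathrm{Las}}(r)=1+\Theta(r^{-2/3}),\qquad \operatorname{gap}_T(r)=1+\Theta(r^{-1/2})\quad\text{for }T=N,\ N_+,\ \mathrm{SA}.$$

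**Proof.** The upper bounds on ranks in Section 6 hold in every graph. So level $r$ implies all $U$-inequalities with $|U|<u$, where $u=\Omega(r^{2/3})$ for Las and $u=\Omega(r^{1/2})$ for the other procedures. By Lemma 13, the gap is at most $1+1/u$.

Conversely, by Lemma 1 and Theorem 12, there is an odd $n$ for which level $r$ on $K_n$ contains a point with $x(E)<n/2+2^{-n}$. We may take $n=O(r^{2/3})$ for Las and $n=O(r^{1/2})$ for the other procedures. With unit weights, the gap is at least
$$\frac{n+1}{n+2^{1-n}}\ge1+\frac1{2n}.\qquad\square$$

For comparison, the Sherali–Adams gap for maximum matching at level $r$ is $1+\Theta(1/r)$ [18].

## 8. The rank of inequalities of given pitch

We return to arbitrary set covering problems. Let $a^{\mathrm T}x\ge b$ be valid for $\mathscr K^0$, with $a\ge0$ and $b>0$. Its *pitch* [6] is the least $\kappa$ such that the $\kappa$ smallest positive coefficients of $a$ add up to at least $b$.

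**Theorem 15.** *In every set covering problem, a valid inequality with pitch $\kappa$ and support $S$ has Lasserre rank at most $60\sqrt{\kappa|S|}$.*

**Proof.** We apply Theorem 3 with $f=a^{\mathrm T}x-b$ and $k=2\kappa$. Let $I\subset S$.

If $a(I)\ge b$, then $f\ge0$ on $\mathscr K(I)$. If $a(I)<b$, then $I\cup(E\setminus S)$ is not a cover, so some row is contained in $S\setminus I$. In that case $f+b\,x(S\setminus I)\ge a^{\mathrm T}x\ge0$ on $\mathscr K$. This proves hypothesis 1.

If $|I|=2\kappa$, then $a(I)\ge2b$, which proves hypothesis 2.

Since $E$ is a cover, $\kappa\le|S|$. The rank is therefore at most $24\sqrt{6\kappa|S|}$. □

To show that this order is attained, we use the lower bound for systems of equations modulo 2 [9,21].

**Theorem 16** (Grigoriev, Schoenebeck)**.** *There are positive constants $\Delta$, $\varepsilon$ and $n_0$ with the following property. For every $n\ge n_0$ there exist*

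- *an unsatisfiable system of at most $\Delta n$ linear equations modulo 2 in $z\in\{0,1\}^n$, each involving three variables, and*
- *a linear functional $L$ on the functions of $z$ of degree at most $2\lfloor\varepsilon n\rfloor$,*

*such that $L(1)=1$, $L(q^2)\ge0$ whenever $\deg q\le\varepsilon n$, and $L(v_j)=0$ for all $j$. Here $v_j(z)$ is $1$ if $z$ violates equation $j$, and $0$ otherwise.*

**Theorem 17.** *Let $m$ be sufficiently large and $2\le\kappa\le m$. Among the valid inequalities of pitch at most $\kappa$ for set covering problems with at most $m$ variables, the largest Lasserre rank is $\Theta(\sqrt{m\kappa})$, with absolute constants.*

**Proof.** By Theorem 15, only the lower bound remains. Put
$$n=\min\Big\{\kappa-1,\Big\lfloor\frac m{2+\Delta}\Big\rfloor\Big\},\qquad t=\Big\lfloor\frac m{(2+\Delta)n}\Big\rfloor\ge1.$$
Then $n\sqrt t=\Omega(\sqrt{m\kappa})$. We may assume that $n_0\ge6/\varepsilon$.

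If $n<n_0$, then $\kappa$ is bounded. In that case we use the result of Kurpisz [10]: for the rows $E\setminus\{e\}$, $e\in E$, the inequality $|x|\ge2$, which has pitch 2, has Lasserre rank $\Omega(\sqrt m)$.

Suppose now that $n\ge n_0$, and take the system of Theorem 16. Let $E$ consist of one block of $t$ elements for each of the $2n$ literals, and one such block for each equation. Then $|E|\le(2+\Delta)nt\le m$. There are two kinds of rows:

- for each variable, the union of the blocks of its two literals;
- for each equation and each of the four clauses that express it, the union of the block of the equation and the blocks of the three literals of the clause.

A cover with at most $n$ elements would select one literal of each variable and nothing else, and would thus solve the system. Hence $|x|\ge n+1$ is valid. Its pitch is $n+1\le\kappa$.

Let $\psi_A(z)=\prod_{i\in A}(1-2z_i)$. The inequalities $L((\psi_{A'}\pm\psi_{A''})^2)\ge0$ show that $|L(\psi_A)|\le1$ whenever $L(\psi_A)$ is defined. Set $L(\psi_A)=0$ for the remaining sets $A$. Then
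$$L(f)=\sum_z\omega(z)f(z),\qquad \omega=2^{-n}\sum_AL(\psi_A)\psi_A,\qquad |\omega(z)|\le1.$$

Choose a representative of each block, uniformly and independently. Let $C(z)$ consist of the representatives of the true literals and of the violated equations. This is a cover with at most $(1+\Delta)n$ elements. Define
$$\nu(C)=\sum_z\omega(z)\Pr[C(z)=C].$$
Then $L_0(1)=1$ and $L_0(|x|)=n+\sum_jL(v_j)=n$. Moreover, $\sum_{C\supset I}|\nu(C)|\le2^nt^{-|I|}$ for all $I$.

Let $k=\lfloor\varepsilon n/6\rfloor\ge1$. For fixed representatives, each coordinate of $C(z)$ has degree at most 3 in $z$. Each function $g$ in (2) becomes a non-negative function of at most three variables, and is therefore the square of a function of degree at most 3. Since $3k+3\le\varepsilon n$, it follows that $L_0\ge0$ on $\Sigma_{0,k}$. By Lemma 1, the rank $\rho$ of $|x|\ge n+1$ is already at least $k$.

As $k\ge\varepsilon n/12$, we can choose an integer $B$, depending only on $\Delta$ and $\varepsilon$, such that
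$$(1+\Delta)n\le Bk\qquad\text{and}\qquad(2+\Delta)2^n\le B^k.$$
Conditions 1–3 of Theorem 5 then hold with $p=1/t$, and the error term is at most $n2^{-n}<1$.

Let $d=\lfloor k\sqrt{c_Bt}\rfloor-k$. If $d\ge1$, Theorem 5 with $r=0$ and Lemma 1 give $\rho\ge d$. In every case,
$$\rho\ge\max\{k,\ k\sqrt{c_Bt}-k-1\}\ge\tfrac13k\sqrt{c_Bt}=\Omega(\sqrt{m\kappa}).\qquad\square$$
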